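# Band-Limited Retrieval: The Exact Price of Dimension for Gaussian-Smoothed Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

RetrievalGuard certifies 1-nearest neighbor (NN) retrieval through an upper bound on the distance between two Gaussian-smoothed embeddings. The bound can be attained on any one pair of inputs, but a retrieval encoder is fixed before its gallery is known. We ask how large the embedding must be to attain the bound on all pairs at once, when the search may use any norm. We show that a $k$-dimensional smoothed embedding of $\mathbb R^d$ asymptotically separates inputs no better than a scalar test of bandwidth $2\ln k/(\pi\sqrt d)$. When $k$ is superpolynomial in $d$, a single embedding attains this limit on every pair in a ball of exponential radius. Consequently, RetrievalGuard's bound becomes tight up to a factor $1-\varepsilon$ when $\ln k\sim\pi^2\sqrt{d/(12\varepsilon)}$, whereas every $\ell_p$ norm needs $\ln k=\Omega(d)$. The construction also determines the leading constant in Pisier's inequality: the largest $K$-convexity constant in dimension $k$ is $\frac2\pi\ln k+O(\ln\ln k)$.

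## 1 Introduction

An image retrieval system encodes a query and returns the gallery item with the nearest code. Wu, Zhang and Huang (2022) make this procedure provably robust by replacing a base encoder $h$, of norm at most $F$, with its average $g$ under Gaussian noise of standard deviation $\sigma$. We rescale so that $F=\sigma=1$. Their method, RetrievalGuard, rests on the inequality

$$\|g(x)-g(y)\|\le\Psi_\infty(|x-y|),\qquad \Psi_\infty(t):=2\big(\Phi(t/2)-\Phi(-t/2)\big),\tag{1}$$

where $|\cdot|$ is the Euclidean norm and $\Phi$ is the standard normal distribution function. Suppose a query is closer, by a margin $\mu$, to its own class than to any other class in the embedding space. Then (1) certifies the radius $2\Phi^{-1}(1/2+\mu/8)$. Both arguments use only the triangle inequality in the embedding space, so they hold for every norm.

The certificate assumes that an attacker moves the embedding as far as (1) permits. Any slack in (1) between the query and the other classes therefore costs certified radius. Wu et al. show that a sign function attains (1) on one pair, and they observe experimentally that certified recall improves with the embedding dimension. Their test classes are unseen in training, so the encoder does not know which pairs it must separate. This suggests a question: **how close can one embedding of dimension $k$ come to (1) on all pairs simultaneously?**

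**Challenges.** Sending $x$ to the density of $\mathcal N(x,I)$ in $L_1$ gives equality in (1), but discretizing that map on a grid takes dimension exponential in $d$. No $\ell_p$ norm avoids an exponential cost (Remark 4.4), so the norm has to be designed together with the encoder. A matching impossibility result must cover all norms. It also cannot lose a constant factor, because that factor would appear in the exponent of $k$.

**Our setting.** A *$k$-dimensional model* is a real normed space $X$ of dimension at most $k$, together with a measurable map $h:\mathbb R^d\to X$ such that $\|h\|\le1$. Its smoothed embedding is $g(x)=\mathbb E\,h(x+Z)$, where $Z\sim\mathcal N(0,I_d)$. Inputs range over $\Omega=\{|x|\le R\}$ with $R=2^d$. This ball contains the rescaled image cube $[0,1/\sigma]^d$ whenever $\sigma\ge2^{-d}\sqrt d$. The *bandwidth* associated with $d$ and $k$ is

$$\tau=\frac{2\ln k}{\pi\sqrt d}.\tag{2}$$

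**Summary of contributions.**

- We find the dimension-dependent form of (1). It replaces $\Psi_\infty$ by the separation $\Psi_\tau$ available to a scalar test of bandwidth $\tau$. Asymptotically, no model exceeds $\Psi_\tau$ on average over directions, at any location or distance (Theorem 3.4).
- We construct one model whose distances equal $(1\pm\varepsilon)\Psi_\tau(|x-y|)$ for all $x,y\in\Omega$ (Theorem 3.8).
- We deduce the dimension at which (1) becomes tight, margin guarantees for arbitrary galleries, and the sharp constant $2/\pi$ in Pisier's inequality (Section 4).

## 2 Related Works

**Smoothed embeddings.** Randomized smoothing was developed for classifiers (Cohen et al., 2019). Kumar and Goldstein (2021) treat outputs in metric spaces. Pautov et al. (2022) prove the Lipschitz constant $\sqrt{2/\pi}$ for Euclidean embeddings, and Xia et al. (2026) certify the cosine similarity of smoothed features. These works certify a given encoder, whereas we optimize over encoders and norms.

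**Limits of smoothing.** Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) show how the input dimension and the attacker's norm limit certified classification. Yang et al. also regard smoothing as an embedding into $L_1$. Our limitation occurs for Gaussian noise and $\ell_2$ attacks, and it comes from the output space.

**$K$-convexity.** Pisier (1980) proved by complex analysis that the Rademacher projection has norm $O(\ln k)$ in every $k$-dimensional normed space. Bourgain (1984) showed that this order is attained, by randomly sampling the spectrum of a bounded function on the discrete cube. Iyer et al. (2020) give an exposition. To our knowledge, the leading constant has not been determined before.

**Novelties and borrowed ideas.** Lemma 3.3 and the upper bound in Theorem 4.3 are Pisier's method with the constants tracked. Sampling a spectrum to reduce dimension follows Bourgain, here in the form of random Fourier features (Rahimi and Recht, 2007). We also use Le Cam's idea of local asymptotic normality and an extremal function from Vaaler (1985). What is new is the profile $\Psi_\tau$ as the exact answer, and a construction that attains it in every direction, at every location and at every scale.

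## 3 Band-Limited Embeddings

**Intuition.** Every $k$-dimensional norm is within a factor $\sqrt k$ of a Euclidean norm. As a result, the response of a model to a shift in a random direction extends analytically to a strip of half-width $\pi\sqrt d/4$, where it is at most $\sqrt k$. This is the growth of a function of bandwidth $\tau$. To reverse the argument, we transport a function of bandwidth $\tau$ from the strip to the unit disc. We then evaluate it on a kernel whose powers have small Fourier representations.

Throughout, $\gamma$ is a scalar standard Gaussian with density $\varphi$. For a bounded measurable function $e$, write $\Delta_{x,y}e=\mathbb E\,e(x+Z)-\mathbb E\,e(y+Z)$. The derivative of $p\mapsto\mathbb E\,e(p+Z)$ in a unit direction $u$ is $\mathbb E[e(p+Z)\langle u,Z\rangle]$. Cauchy–Schwarz therefore gives

$$|\Delta_{x,y}e|\le\min\{|x-y|,2\}\,\sup_{p\in[x,y]}\|e(p+Z)\|_{L_2}.\tag{3}$$

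### 3.1 Separating two inputs with a band-limited test

**Definition 3.1 (Separation profile).** For $\tau>0$, let $\mathcal B_\tau$ be the set of entire functions that are real on $\mathbb R$ and satisfy $|f(s)|\le e^{\tau|\operatorname{Im}s|}$. Define

$$\Psi_\tau(t)=\max_{f\in\mathcal B_\tau}\mathbb E\big[f(\gamma+t/2)-f(\gamma-t/2)\big].$$

The maximum exists because $\mathcal B_\tau$ is compact under locally uniform convergence. We use two classical facts.

- **(B1)** A measurable $f:\mathbb R\to[-1,1]$ agrees almost everywhere with a member of $\mathcal B_\tau$ if and only if its distributional Fourier transform is supported on angular frequencies in $[-\tau,\tau]$. This combines the Paley–Wiener–Schwartz and Phragmén–Lindelöf theorems.
- **(B2)** Every $f\in\mathcal B_\tau$ satisfies $f'^2+\tau^2f^2\le\tau^2$ on $\mathbb R$ (Boas, 1954, Chapter 11). In particular, $|f'|\le\tau$ and $|f''|\le\tau^2$.

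**Lemma 3.2.** Let $t>0$ and $0<\alpha\le\tau$.

(a) $\Psi_\tau(t)$ is nondecreasing in both $\tau$ and $t$, and $\Psi_\alpha(t)\ge\Psi_\tau(t)-3(\tau-\alpha)t$.

(b) We have
$$2e^{-\alpha^2/2}\sin(\alpha t/2)\le\Psi_\tau(t)\le2\sin\big(\min\{\tau t,\pi\}/2\big).$$
Hence $\Psi_\tau(t)\ge\frac13\min\{1,t,\tau t\}$, and $\Psi_\tau(t)\ge2e^{-\pi^2/(2t^2)}$ when $t\ge\pi/\tau$.

(c) $\Psi_\tau\le\Psi_\infty$. The deficit $\delta(\tau)=\sup_{t>0}\big(1-\Psi_\tau(t)/\Psi_\infty(t)\big)$ is at most $\pi^2/(3\tau^2)$, and $\tau^2\delta(\tau)\to\pi^2/3$ as $\tau\to\infty$.

Appendix A contains the proof.

### 3.2 Bounding every model

For a function $a$ on Gaussian space or on the discrete cube, let $a_j$ be its Hermite or Walsh component of degree $j$.

**Lemma 3.3.** Let $\dim X\le k$, and let $a\in L_2(X)$ and $\ell\in L_2(X^*)$ have norm at most one. Put $Q(\rho)=\sum_j\rho^j\,\mathbb E\langle\ell_j,a_j\rangle$. Then $Q(\tanh w)$ is continuous on the strip $|\operatorname{Im}w|\le\pi/4$, holomorphic in its interior, and satisfies
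$$|Q(\tanh w)|\le k^{2|\operatorname{Im}w|/\pi}.$$

*Proof.* By John's theorem, $X$ has a Euclidean norm with $|v|\le\|v\|\le\sqrt k\,|v|$. Parseval and Cauchy–Schwarz in this norm give $\sum_j|\mathbb E\langle\ell_j,a_j\rangle|\le\sqrt k$. So $Q$ is continuous and bounded by $\sqrt k$ on the closed unit disc.

For $\rho\in[-1,1]$, the noise operator $a\mapsto\sum_j\rho^ja_j$ is a measure-preserving average, so $|Q(\rho)|\le1$. The map $\tanh$ sends the strip into the disc and $\mathbb R$ into $[-1,1]$. Apply the three lines theorem to each half of the strip. ∎

**Theorem 3.4 (No model exceeds its bandwidth).** For every $\varepsilon>0$ there is $C$ such that the following holds for $d,k\ge C$, with $\tau$ as in (2). For every $k$-dimensional model, every $m\in\mathbb R^d$ and every $t>0$,
$$\mathbb E_u\,\|g(m+tu/2)-g(m-tu/2)\|\le(1+\varepsilon)\Psi_\tau(t),$$
where $u$ is uniform on the unit sphere.

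*Proof.* Translate so that $m=0$, and call the left side $L$. Suppose that the inequality fails, for a fixed $\varepsilon$, along a sequence of instances with $d,k\to\infty$. All limits below are along this sequence.

We have $L\le\Psi_\infty(t)\le2$. So $\tau$ is bounded by Lemma 3.2(c), and $t\le\max\{\pi/\tau,O(1)\}$ by Lemma 3.2(b). Thus $\tau t$ is bounded too, and $\Psi_\tau(t)\ge c\tau t$ for some fixed $c>0$. For a contradiction it suffices to prove $L\le\Psi_\tau(t)+o(\tau t)$ along a subsequence.

*Step 1: Gaussian directions.* Let $U\sim\mathcal N(0,I_d)$ be independent of $Z$, and let $s=t/(2\sqrt d)$. Couple $u=U/|U|$. Since $g$ is 1-Lipschitz,
$$L\le\mathbb E\|g(sU)-g(-sU)\|+2s\,\mathbb E\big||U|-\sqrt d\big|.$$
The last term is $O(t/\sqrt d)=o(\tau t)$.

Choose measurably a functional $\ell(U)$ of norm at most one that norms $g(sU)-g(-sU)$. Put $a(w)=h(\sqrt{1+s^2}\,w)$. For real $\rho$, the function in Lemma 3.3 is
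$$Q(\rho)=\mathbb E\big\langle\ell(U),\,a(\rho U+\sqrt{1-\rho^2}\,Z)\big\rangle.$$
Set $\chi(\theta)=Q\big(\tanh\frac{\theta}{\tau\sqrt d}\big)$ and $t'=2\sqrt d\operatorname{arsinh}s\le t$. Evaluating $Q$ at $\pm s/\sqrt{1+s^2}$ gives
$$\mathbb E\|g(sU)-g(-sU)\|=\chi(\tau t'/2)-\chi(-\tau t'/2).\tag{4}$$

By Lemma 3.3, $|\chi(\theta)|\le e^{|\operatorname{Im}\theta|}$ for $|\operatorname{Im}\theta|\le\frac12\ln k$. By Montel's theorem we may assume that $\chi\to\chi_*\in\mathcal B_1$ locally uniformly. We may also assume $\tau\to\tau_*\ge0$.

*Step 2: the limit is a smoothed band-limited test.* We claim that
$$\chi_*(\theta)=\mathbb E f_*(\theta+\tau_*\gamma)\quad\text{for some }f_*\in\mathcal B_1.$$
If $\tau_*=0$, take $f_*=\chi_*$. Otherwise, let $W$ be an independent copy of $U$, and put
$$M=\langle\ell(U),a(W)\rangle\in[-1,1],\qquad Y=\langle U,W\rangle/\sqrt d.$$
Pass to a subsequence along which $(M,Y)$ converges in law to some $(M_*,Y_*)$. Then $Y_*\sim\mathcal N(0,1)$.

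Fix $\theta\in\mathbb R$ and let $\rho=\tanh(\theta/\sqrt d)$. Then $\chi(\tau\theta)=\mathbb E[M\Lambda]$, where $\Lambda$ is the density of a $\rho$-correlated Gaussian pair relative to an independent pair. Explicitly,
$$\ln\Lambda=-\frac d2\ln(1-\rho^2)+\frac{2\rho\langle U,W\rangle-\rho^2(|U|^2+|W|^2)}{2(1-\rho^2)}=\theta Y-\frac{\theta^2}2+o_{\mathbb P}(1).$$
The variables $\Lambda$ are nonnegative with mean one, and their limit in law also has mean one. Hence they are uniformly integrable, and
$$\chi_*(\tau_*\theta)=\mathbb E\big[M_*e^{\theta Y_*-\theta^2/2}\big]=(f_0*\varphi)(\theta),\qquad f_0(y):=\mathbb E[M_*\mid Y_*=y]\in[-1,1].$$
The left side has spectrum in $[-\tau_*,\tau_*]$. The Fourier transform of $\varphi$ never vanishes, so the same is true of $f_0$. By (B1) we may take $f_0\in\mathcal B_{\tau_*}$, and $f_*=f_0(\cdot/\tau_*)$ proves the claim.

*Step 3: comparison.* Let $\tilde\chi(\theta)=\mathbb Ef_*(\theta+\tau\gamma)$. By (B2), $|\tilde\chi'-\chi_*'|\le|\tau-\tau_*|$. Hence $\chi'-\tilde\chi'\to0$ uniformly on bounded intervals. Since $\tau t'$ is bounded, the right side of (4) equals
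$$\tilde\chi(\tau t'/2)-\tilde\chi(-\tau t'/2)+o(\tau t).$$
As $f_*(\tau\,\cdot)\in\mathcal B_\tau$, the main term is at most $\Psi_\tau(t')\le\Psi_\tau(t)$. ∎

### 3.3 Building a matching model

For a unit vector $u$, consider the following coordinate of the inverse stereographic projection:
$$\zeta_u(w)=\frac{2\sqrt d\,\langle u,w\rangle}{d+|w|^2}\in[-1,1].$$
Let $r=1-1/d$. The *test* with center $m$, direction $u$ and shape $f\in\mathcal B_\alpha$ is
$$T_{m,u,f}(z)=f\Big(\sqrt d\,\operatorname{artanh}\big(r\,\zeta_u(z-m)\big)\Big)\in[-1,1].$$
The next identity is the key to the construction. The frequencies in it do not depend on $u$, and the second moment of the coefficients grows at most linearly in $j$.

**Lemma 3.5.** Let $j\ge1$. Take independent $\xi\sim\mathcal N(0,I_d)$ and $S\sim\mathrm{Gamma}(j/2,1)$, and put $\omega=\sqrt{2S/d}\;\xi$. For every unit $u$ there is a random coefficient $b_u=b_u(\xi)$ such that
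$$\zeta_u(w)^j=\mathbb E\big[b_u\,e^{i\langle\omega,w\rangle}\big]\ \text{ for all }w\in\mathbb R^d,\qquad\mathbb E|b_u|^2\le2\pi j.$$

*Proof.* Let $\mathrm{He}_j$ be the monic Hermite polynomial, so that $\mathbb E\,\mathrm{He}_j(\gamma)^2=j!$. Define
$$b_u=(-i)^j\,\frac{2^{j/2}\,\Gamma(j/2)}{\Gamma(j)}\,\mathrm{He}_j(\langle u,\xi\rangle).$$
Write $v=w/\sqrt d$. Gaussian integration by parts gives
$$\mathbb E_\xi\big[(-i)^j\mathrm{He}_j(\langle u,\xi\rangle)e^{i\sqrt{2S}\langle\xi,v\rangle}\big]=(2S)^{j/2}\langle u,v\rangle^je^{-S|v|^2}.$$
Moreover,
$$\mathbb E\big[S^{j/2}e^{-S|v|^2}\big]=\frac{\Gamma(j)}{\Gamma(j/2)}\,(1+|v|^2)^{-j}.$$
Together these give $\mathbb E[b_ue^{i\langle\omega,w\rangle}]=\big(2\langle u,v\rangle/(1+|v|^2)\big)^j=\zeta_u(w)^j$.

By the duplication formula, $\mathbb E|b_u|^2=2\sqrt\pi\,j\,\Gamma(\frac j2)/\Gamma(\frac{j+1}2)$. The ratio of Gamma values decreases in $j$ by log-convexity, and it equals $\sqrt\pi$ at $j=1$. ∎

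The next two lemmas say that all tests lie close to one small linear space, and that a test acts on nearby inputs as its shape does. They are proved in Appendices B and C. Put $B=\{|z|\le2R\}$.

**Lemma 3.6.** Let $d$ exceed an absolute constant, and let $0<\alpha\le\sqrt d$. There is a real linear space $V$, spanned by sinusoids, with
$$\dim V\le d^{11}e^{\pi\alpha\sqrt d/2}$$
and the following property. For each test $T=T_{m,u,f}$ with $|m|\le2R$ and $f\in\mathcal B_\alpha$, some $\hat T\in V$ satisfies $|\hat T|\le1$ and $|\hat T-T|\le2/d$ on $B$.

**Lemma 3.7.** Let $d\ge2$, $f\in\mathcal B_\alpha$, $x=m+tu/2$ and $y=m-tu/2$. With an absolute implied constant,
$$\Delta_{x,y}T_{m,u,f}=\mathbb E\big[f(\gamma+t/2)-f(\gamma-t/2)\big]+O\!\left(\alpha t\Big(\frac1{\sqrt d}+\frac{(1+t)^2\ln d}{d}\Big)\right).$$

**The base encoder.** Give $V$ the supremum norm on $B$, and let $\|\cdot\|_*$ be the dual norm on $V^*$. Let $h(z)\in V^*$ be evaluation at $z$ when $z\in B$, and zero otherwise. In coordinates, $h$ is a vector of Fourier features, and $\|h\|_*\le1$.

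For $p\in\Omega$ we have $\mathbb P(p+Z\notin B)\le d/R^2$. Applying (3) to $\hat T\mathbf 1_B-T$ therefore gives

$$\big|\langle g(x)-g(y),\hat T\rangle-\Delta_{x,y}T\big|\le3|x-y|/d\qquad(x,y\in\Omega).\tag{5}$$

**Theorem 3.8 (One model attains the bandwidth everywhere).** For every $\varepsilon>0$ there is $C$ such that, for $d\ge C$ and $k\ge d^C$, some $k$-dimensional model satisfies
$$(1-\varepsilon)\Psi_\tau(|x-y|)\le\|g(x)-g(y)\|\le(1+\varepsilon)\Psi_\tau(|x-y|)\qquad\text{for all }x,y\in\Omega,$$
with $\tau$ as in (2).

*Proof.* It suffices to obtain error $3\varepsilon$ for $\varepsilon<1/3$. Below, $o(1)$ tends to zero as $C\to\infty$ with $\varepsilon$ fixed, uniformly in all other parameters.

*Step 1: parameters.* Fix $A\ge2\pi$ with $2\pi^2/A^2\le\varepsilon$, and put
$$\tau_1=\min\{\tau,A\},\qquad\alpha=\tau_1-\frac{26\ln d}{\pi\sqrt d},\qquad t_0=\frac A{\min\{\tau,1\}}.$$
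Then $\alpha=(1-o(1))\tau_1$, $1/d=o(\tau_1)$ and $t_0=o(\sqrt d/\ln d)$. Lemma 3.2 gives $\Psi_{\tau_1}\ge(1-\varepsilon)\Psi_\tau$, as well as

$$\Psi_\tau(t)\ge\frac{\tau_1t}{3A^2}\quad(t\le t_0),\qquad\Psi_\tau(t)\ge2(1-\varepsilon)\quad(t\ge t_0/2).\tag{6}$$

So for $t\le t_0$, the errors in (5) and Lemma 3.7 are $o(\Psi_\tau(t))$, and so is $(\tau_1-\alpha)t$.

Take $V$ and $h$ for this $\alpha$. Then $\dim V\le k/d^2$. Fix one approximant $\hat T$ for each test, and define a seminorm on $V^*$ by
$$N(\lambda)=\sup\big\{|\langle\lambda,\hat T_{m,u,f}\rangle|:\ m\in\Omega,\ |u|=1,\ f\in\mathcal B_\alpha\big\}.$$
Since $N\le\|\cdot\|_*$, the encoder $h$ defines a model in the normed space $(V^*/\ker N,\,N)$.

*Step 2: close pairs are separated enough.* Let $x=p+tv/2$ and $y=p-tv/2$ lie in $\Omega$, with $|v|=1$ and $0<t\le t_0$. Use the test $T_{p,v,f}$, where $f$ attains $\Psi_\alpha(t)$. By (5), Lemma 3.7 and Lemma 3.2(a),
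$$N(g(x)-g(y))\ge\Psi_{\tau_1}(t)-o(\Psi_\tau(t))\ge(1-2\varepsilon)\Psi_\tau(t).$$

*Step 3: close pairs are not separated too much.* Keep $x,y$, and let $T$ be any test in the definition of $N$. Given a unit vector $u$, choose an orthogonal matrix $O$ with $Ou=v$. Then $T'(z)=T(p+Oz)$ is a test whose center has norm at most $2R$, and $\Delta_{tu/2,-tu/2}T'=\Delta_{x,y}T$. Two applications of (5) give
$$|\langle g(x)-g(y),\hat T\rangle|\le\|g(tu/2)-g(-tu/2)\|_*+6t/d.$$
Average over $u$, and apply Theorem 3.4 to $h$ with the norm $\|\cdot\|_*$. Taking the supremum over $T$ yields
$$N(g(x)-g(y))\le(1+o(1))\Psi_\tau(t).$$

*Step 4: all scales.* For $i=0,\dots,d$, let $h_i(z)=\mathbb E\,h(2^{-i}z+\sqrt{1-4^{-i}}\,Z)$. The smoothed embedding of $h_i$ is $x\mapsto g(2^{-i}x)$. The final encoder is $(h_0,\dots,h_d)$, normed by the maximum of $N$ over the blocks. It is bounded by one and has dimension at most $(d+1)k/d^2\le k$.

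Let $t=|x-y|$. If $t\le t_0$, block $0$ gives the lower bound. Step 3 and the monotonicity of $\Psi_\tau$ give the upper bound for every block.

If $t_0<t\le2R$, some $i\le d$ has $2^{-i}t\in[t_0/2,t_0]$. By Step 2 and (6), the embedded distance lies in $[2(1-3\varepsilon),2]$, while $\Psi_\tau(t)\in[2(1-\varepsilon),2]$. Both bounds follow. ∎

**New techniques compared to Bourgain's example.** a) Sampling costs roughly the square of a function's size on the complex disc. The wave $\sin(\lambda\zeta)$ has slope $\lambda$ at zero and size about $e^\lambda$, which would give $\lambda\approx\frac12\ln k$. The function $\sin(\lambda\operatorname{artanh}\zeta)$ has the same slope and size at most $e^{\pi\lambda/4}$, which gives $\lambda\approx\frac2\pi\ln k$. b) The kernel $\zeta_u$ is bounded on all of $\mathbb R^d$, and by Lemma 3.5 the same frequencies serve all of its translates and rotations.

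## 4 Consequences

### 4.1 The dimension at which the bound becomes tight

Let $k_\varepsilon(d)$ be the least $k$ for which some $k$-dimensional model satisfies $\|g(x)-g(y)\|\ge(1-\varepsilon)\Psi_\infty(|x-y|)$ for all $x,y\in\Omega$.

**Corollary 4.1.** For each fixed $\varepsilon\in(0,1)$, we have $\ln k_\varepsilon(d)=\Theta(\sqrt d)$. As $d\to\infty$ and then $\varepsilon\to0$,
$$\ln k_\varepsilon(d)=(1+o(1))\,\pi^2\sqrt{\frac d{12\,\varepsilon}}.$$

*Proof.* Fix $\tau>0$. If $\delta(\tau)<\varepsilon$, Theorem 3.8 gives $k_\varepsilon(d)\le\lceil e^{\pi\tau\sqrt d/2}\rceil$ for large $d$. If $\delta(\tau)>\varepsilon$, some fixed $t$ has $\Psi_\tau(t)<(1-\varepsilon)\Psi_\infty(t)$. Theorem 3.4 then gives $k_\varepsilon(d)>\lfloor e^{\pi\tau\sqrt d/2}\rfloor$ for large $d$.

By Lemma 3.2, $\delta(\tau)\to1$ as $\tau\to0$, and $\delta(\tau)\sim\pi^2/(3\tau^2)$ as $\tau\to\infty$. Both claims follow. ∎

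### 4.2 Margins and certified radii

For a query and a labeled gallery, let $t_+$ be the input distance to the nearest item of the same class. Let $t_-$ be the input distance to the nearest item of another class.

**Corollary 4.2.** Fix $\varepsilon\in(0,1)$, and let $d\ge C$ and $k\ge d^C$ for a sufficiently large $C=C(\varepsilon)$.

(i) One $k$-dimensional model gives margin at least $(1-\varepsilon)\Psi_\tau(t_-)-(1+\varepsilon)\Psi_\tau(t_+)$ for every query and every gallery in $\Omega$.

(ii) For every $k$-dimensional model and every $0<t\le2R$, there are a two-item gallery and a query in $\Omega$ with $t_+=0$, $t_-=t$ and margin at most $(1+\varepsilon)\Psi_\tau(t)$.

*Proof.* Part (i) follows from Theorem 3.8 and the monotonicity of $\Psi_\tau$. For (ii), choose a pair $\pm tu/2$ whose embedded distance is at most the average in Theorem 3.4. Give its members different labels, and query one of them. ∎

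Thus, when the query has a copy in the gallery, the best radius that RetrievalGuard can promise in advance is $2\Phi^{-1}\big(\frac12+\frac{1\pm\varepsilon}8\Psi_\tau(t_-)\big)$.

For $\ln d\ll\ln k\ll\sqrt d$, Lemma 3.2(b) makes the profile explicit:
$$\Psi_\tau(t)=(1+o(1))\,2\sin\big(\min\{\tau t,\pi\}/2\big).$$
The margin therefore saturates at the input distance $\pi^2\sigma\sqrt d/(2\ln k)$, in the original units.

### 4.3 The sharp constant in Pisier's inequality

The $K$-convexity constant $K(X)$ is the supremum over $n$ of the norm of the projection $a\mapsto a_1$ on $L_2(\{-1,1\}^n;X)$.

**Theorem 4.3.** There is an absolute constant $C$ such that, for all $k\ge3$,
$$\frac2\pi\ln k-C\ln\ln k\ \le\ \sup_{\dim X\le k}K(X)\ \le\ \frac4\pi\big(1+\operatorname{arsinh}\sqrt k\big)\ \le\ \frac2\pi\ln k+2.4.$$
The same bounds hold for the degree-one projection on Gaussian space.

*Proof. Upper bound.* By duality, it suffices to bound $\chi'(0)$ for $\chi(w)=Q(\tanh w)$, with $Q$ as in Lemma 3.3. Put $\nu=\frac4\pi\operatorname{arsinh}\sqrt k$. Integrate $\chi(w)/(2\pi i\,w^2\cos\nu w)$ around the rectangle $|\operatorname{Re}w|\le n\pi/\nu$, $|\operatorname{Im}w|\le\pi/4$, and let the integer $n$ tend to infinity.

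The vertical sides contribute $o(1)$. On the horizontal sides, $|\cos\nu w|\ge\sinh(\pi\nu/4)=\sqrt k\ge|\chi|$. So these sides contribute at most
$$\frac1\pi\int_{\mathbb R}\frac{ds}{s^2+\pi^2/16}=\frac4\pi.$$
The residue at zero is $\chi'(0)$. The other poles are at the real points $(j+\frac12)\pi/\nu$, where $|\chi|\le1$. Their residues have total modulus at most $\nu\pi^{-2}\sum_{j\in\mathbb Z}(j+\frac12)^{-2}=\nu$. Hence $|\chi'(0)|\le\nu+4/\pi$.

*Lower bound.* We may assume that $k$ is large. Take
$$d=\lceil\ln k\rceil^4,\qquad\alpha=\frac{2(\ln k-11\ln d)}{\pi\sqrt d}=O(1/\ln k).$$
The base encoder of Section 3.3 takes values in $X=V^*$, which has dimension at most $k$. Apply (5) and Lemma 3.7 with $m=0$ and $f(s)=\sin\alpha s$, and let $t\to0$. For every unit $u$, the derivative $g'(0)$ satisfies
$$\|g'(0)u\|_*\ge\alpha e^{-\alpha^2/2}-O(\alpha/\sqrt d)-3/d.$$
The degree-one Hermite component of $h$ is $z\mapsto g'(0)z$. Its $L_2(X)$ norm is therefore at least $\alpha\sqrt d-o(1)=\frac2\pi\ln k-O(\ln\ln k)$. Since $\|h\|_*\le1$, this proves the Gaussian case.

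For the cube, let $S_n$ be the sum of $n$ independent uniform vectors in $\{-1,1\}^d$, divided by $\sqrt n$. By symmetry, the degree-one Walsh component of $h(S_n)$ is $\sum_i\mathbb E[h(S_n)S_{n,i}]\,S_{n,i}$. The map $h$ is bounded and continuous off a sphere. By the central limit theorem, this component converges in law to $g'(0)Z$. Fatou's lemma gives the same lower bound for $K(X)$. ∎

**Remark 4.4 (Standard norms).** Applying the Gaussian projection to $h(x+\cdot)$ shows that
$$\big(\mathbb E_u\|g'(x)u\|^2\big)^{1/2}\le K(X)/\sqrt d$$
at every input $x$. Classically, $K(\ell_2^k)=1$, and $K(\ell_p^k)=O(\sqrt{\ln k})$ uniformly in $p$ (Pisier, 1981). So an $\ell_p$-valued model needs $k=e^{\Omega(d)}$ to attain a fixed fraction of (1) on all pairs, in contrast with Corollary 4.1.

The upper bound in Theorem 4.3 is also informative at practical sizes. Wu et al. use $d=3\cdot224^2$ and $k=128$. For any encoder and any norm, the root mean square slope over directions is then below $0.0136$. This is less than $1/58$ of the slope $\sqrt{2/\pi}$ allowed by (1).

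## 5 Conclusion

Under Gaussian smoothing, an embedding dimension of $k$ amounts to a bandwidth of $2\ln k/(\pi\sqrt d)$. This determines how nearly one encoder can attain RetrievalGuard's bound on all pairs, and it fixes the leading constant in Pisier's inequality.

The results concern margins and the resulting certificate, and the true robust radius can be larger. They are worst-case over galleries, so an encoder adapted to structured data may do better on that data. Our construction is asymptotic, and we give no efficient way to evaluate its norm. Two questions remain open here: the exact profile when $k$ is a fixed power of $d$, and the optimal margin when $t_+>0$.

## A Proof of Lemma 3.2

**(a)** The classes $\mathcal B_\tau$ increase with $\tau$. For $f\in\mathcal B_\tau$ and $0<\beta<1$, the function $f_\beta(s)=\mathbb Ef(\beta s+\sqrt{1-\beta^2}\,\gamma)$ belongs to $\mathcal B_\tau$. It satisfies $\mathbb Ef_\beta(\gamma\pm t/(2\beta))=\mathbb Ef(\gamma\pm t/2)$. Hence $\Psi_\tau(t/\beta)\ge\Psi_\tau(t)$.

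Next, $f(\alpha\,\cdot/\tau)\in\mathcal B_\alpha$, and $|f(s)-f(\alpha s/\tau)|\le(\tau-\alpha)|s|$ by (B2). By (3) in dimension one, this replacement loses at most $(\tau-\alpha)(1+t)\min\{t,2\}\le3(\tau-\alpha)t$.

**(b)** The lower bound comes from $f(s)=\sin\alpha s$. By (B2), $\arcsin f$ is $\tau$-Lipschitz for every $f\in\mathcal B_\tau$, which gives the upper bound. For the two consequences, take $\alpha=\min\{\tau,1,\pi/t\}$ and $\alpha=\pi/t$ respectively.

**(c)** We first prove the classical extremal identity

$$\min_{G\in\mathcal B_{2\pi}}\int_{\mathbb R}\big(|x|-xG(x)\big)\,dx=\frac16.\tag{7}$$

Suppose that $D(x)=|x|-xG(x)\ge0$ is integrable. Its transform $\hat D(\xi)=\int D(x)e^{-2\pi i\xi x}dx$ is continuous. By (B1), it equals the transform $-1/(2\pi^2\xi^2)$ of $|x|$ for $|\xi|>1$, and hence for $|\xi|\ge1$.

The periodization $\sum_nD(x+n)$ thus has an absolutely convergent Fourier series. The sum of that series is continuous and nonnegative, and its value at zero is
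$$\int D-\sum_{n\ne0}\frac1{2\pi^2n^2}=\int D-\frac16.$$
So $\int D\ge1/6$.

For equality, take the odd function
$$H(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\Big(\sum_{n\ne0}\frac{\operatorname{sgn}n}{(x-n)^2}+\frac2x\Big).$$
It is entire of exponential type $2\pi$ and satisfies $|H|\le1$ on $\mathbb R$ (Vaaler, 1985), so $H\in\mathcal B_{2\pi}$. For $x>0$, the identity $\sum_n(x-n)^{-2}=\pi^2/\sin^2\pi x$ gives
$$1-H(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\Big(\frac1{x^2}+2\sum_{n\ge1}\frac1{(x+n)^2}-\frac2x\Big).$$
By the trapezoid rule this is $O(x^{-3})$ as $x\to\infty$. So for $G=H$ the periodization converges uniformly on $[0,1]$. It vanishes at zero because $H(n)=\operatorname{sgn}n$. This proves (7).

Now let $w_t(s)=\varphi(s-t/2)-\varphi(s+t/2)$. This function is odd, has the sign of $s$, and satisfies $\int|w_t|=\Psi_\infty(t)$. Therefore

$$\Psi_\infty(t)-\Psi_\tau(t)=\min_{f\in\mathcal B_\tau}\int\big(|s|-sf(s)\big)\frac{w_t(s)}s\,ds\ \ge0.\tag{8}$$

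Since $-\varphi''\le\varphi$, we have $w_t'(s)\le\int_{s-t/2}^{s+t/2}\varphi\le\Psi_\infty(t)/2$. Hence $w_t(s)/s\le\Psi_\infty(t)/2$. Taking $f(s)=H(\tau s/2\pi)$ in (8) gives
$$\delta(\tau)\le\frac12\Big(\frac{2\pi}\tau\Big)^2\frac16=\frac{\pi^2}{3\tau^2}.$$

For the reverse asymptotic inequality, take $t=1/\tau$. Let $f_\tau$ attain (8), and put $G_\tau(x)=f_\tau(2\pi x/\tau)\in\mathcal B_{2\pi}$. With $s=2\pi x/\tau$,
$$\tau^2\delta(\tau)\ge4\pi^2\int\big(|x|-xG_\tau(x)\big)\frac{w_t(s)}{s\,\Psi_\infty(t)}\,dx.$$
The last factor tends pointwise to $1/2$ as $\tau\to\infty$. Every sequence $\tau\to\infty$ has a subsequence along which $G_\tau$ converges in $\mathcal B_{2\pi}$. Fatou's lemma and (7) give $\liminf\tau^2\delta(\tau)\ge\pi^2/3$. ∎

## B Proof of Lemma 3.6

Set
$$D=e^{\pi\alpha\sqrt d/4}\le e^d,\qquad J=2d^2,\qquad M=2\pi J,\qquad\eta=\frac1{10d^2D}.$$

*Step 1: approximating the powers.* Fix $1\le j\le J$. In Lemma 3.5, replace $b_u$ by $\tilde b_u=b_u\mathbf 1\{|b_u|\le M/\eta\}$. This changes the expectation by at most $\eta\,\mathbb E|b_u|^2/M\le\eta$. Draw $n$ independent copies of $(\xi,S)$, and put
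$$P_u(w)=\frac1n\sum_{l=1}^n\operatorname{Re}\big(\tilde b_u(\xi_l)\,e^{i\langle\omega_l,w\rangle}\big).$$
Each summand has variance at most $M$ and modulus at most $M/\eta$. For fixed $u$ and $w$, Bernstein's concentration inequality gives
$$\mathbb P\big(|P_u(w)-\zeta_u(w)^j|>2\eta\big)\le2e^{-n\eta^2/(4M)}.$$

We have $\mathbb E|\omega|^2=j\le2d^2$. By Markov's inequality, $\frac1n\sum_l|\omega_l|\le3d$ with probability at least $1/2$. On that event, every $P_u$ is $L$-Lipschitz in $w$, where $L=3dM/\eta$. The function $\zeta_u(w)^j$ is $2j$-Lipschitz in each of $u$ and $w$, and $2j\le L$.

Take $(\eta/L)$-nets of the unit sphere and of the ball $\{|w|\le4R\}$. They can be chosen with at most $e^{O(d^2)}$ pairs of points. By a union bound, for some
$$n=O(Md^2/\eta^2)=O(d^8D^2)$$
there is a sample that satisfies the Lipschitz bound and has error at most $2\eta$ on every such pair. If $u'$ is a net point nearest to $u$, then
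$$|P_{u'}(w)-\zeta_u(w)^j|\le5\eta\qquad\text{for all }|w|\le4R.$$

Let $V$ be spanned by the constant function and by $\cos\langle\omega_l,\cdot\rangle$ and $\sin\langle\omega_l,\cdot\rangle$, over the samples for all $j\le J$. This space is translation invariant. Its dimension is at most $1+2Jn=O(d^{10}D^2)$, which is below $d^{11}D^2$ for large $d$.

*Step 2: summing the series.* On the open unit disc, $|\operatorname{Im}\operatorname{artanh}\zeta|<\pi/4$. So for $f\in\mathcal B_\alpha$, the function $f(\sqrt d\operatorname{artanh}\zeta)$ is bounded there by $D$. Its Taylor coefficients $c_j$ are real, and $|c_j|\le D$ by Cauchy's estimate. Thus
$$T_{m,u,f}(z)=\sum_{j\ge0}c_jr^j\,\zeta_u(z-m)^j.$$
Drop the terms with $j>J$, and replace the powers with $1\le j\le J$ by their approximants from Step 1. The result lies in $V$. For $z\in B$ and $|m|\le2R$, its error is at most
$$5\eta Dd+Dd\,r^J\le\frac1{2d}+de^{-d}\le\frac1d.$$
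Dividing it by $1+1/d$ gives $\hat T$. ∎

## C Proof of Lemma 3.7

Translate so that $m=0$. Write $s=\langle u,w\rangle$, $q=|w|^2/d$ and $\zeta=\zeta_u(w)$. Then $\sqrt d\,\zeta=2s/(1+q)$, so
$$|\sqrt d\,\zeta|\le2|s|,\qquad|\sqrt d\,\zeta-s|\le|s|\,|q-1|.$$
The power series of $\operatorname{artanh}$ gives $|\operatorname{artanh}(r\zeta)-r\zeta|\le|\zeta|^3\operatorname{artanh}r\le|\zeta|^3\ln d$. Since $f$ is $\alpha$-Lipschitz,
$$|T_{0,u,f}(w)-f(s)|\le\alpha\Big(|s|\,|q-1|+\frac{2|s|}d+\frac{8|s|^3\ln d}d\Big).$$

Now take $w=cu+Z$ with $|c|\le t/2$. Then $\|s\|_{L_6}=O(1+t)$. From $d(q-1)=c^2+2c\langle u,Z\rangle+|Z|^2-d$, we also get
$$\|q-1\|_{L_4}=O\big(d^{-1/2}+(1+t)^2/d\big).$$
By Hölder's inequality,
$$\|T_{0,u,f}(w)-f(s)\|_{L_2}=O\!\left(\alpha(1+t)\Big(\frac1{\sqrt d}+\frac{(1+t)^2\ln d}d\Big)\right).$$
Apply (3) to $T_{0,u,f}-f(\langle u,\cdot\rangle)$, and use $(1+t)\min\{t,2\}\le3t$. ∎
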